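# When Does Predicting the Action from the Return Yield Action-Sufficient States?

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2022) propose to learn action-sufficient state representations by predicting a random action from the state and the return that followed it. The idea rests on a faithfulness assumption: conditioning on a common effect should make its causes dependent. We ask whether additive reward noise can guarantee this dependence, whatever the dynamics and the bounded reward function. For Gaussian-mixture noise and finite episodes of at least two steps, it does if and only if two mixture components have different variances. The action predictor then determines all return distributions wherever the action affects them, and every self-predictive representation that predicts the action optimally supports an optimal policy. With Gaussian noise, the criterion can assign zero value to the only variable that the policy needs. The guarantee also holds at every horizon for a topologically generic noise law, and its approximate form is uniform over environments.

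## 1. Introduction

An agent that perceives many variables has to find the few that bear on its decisions. Hindsight offers a way to do so. Suppose that a commuter tosses a coin to decide whether to carry an umbrella. The weather tells us nothing about the coin. Once we learn that she arrived dry, however, rain tells us that she carried the umbrella, while the color of the passing cars remains uninformative.

Huang et al. (2022) use this effect to learn *Action-Sufficient state Representations* (ASRs), the latent dimensions with a directed path to the reward. Under a random policy, the state and the action are independent causes of the return, so a representation can be scored by how well it predicts the action given the return. Related objectives that predict actions from pairs of states can be insufficient for control (Rakelly et al., 2021).

The graph alone does not ensure that selection on the return creates dependence. One usually assumes that it does, since exceptions are rare among mechanisms. That gives no guarantee for a particular environment, and no uniform guarantee when prediction is only nearly optimal. We look instead for conditions on the reward noise that exclude every exception at once. Our contributions are the following.

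- We characterize the Gaussian mixtures under which selection cannot be invisible. They are exactly those with unequal variances.
- We prove the same property for symmetric stable noise of index $\alpha\notin\{1,2\}$ and for a generic noise law. For one-step problems, every continuous positive noise density suffices.
- We show that action prediction under a *random* policy then certifies a self-predictive representation for *optimal* control, uniformly over state spaces and dynamics.
- For every mixture with equal variances, we construct a finite environment in which this certificate fails.

## 2. Environment Model with Additive Reward Noise

We use the generative model of Huang et al., with additive noise in the reward:

$$
o_t=f(s_t,e_t),\qquad r_{t+1}=g(s_t,a_t)+\epsilon_{t+1},\qquad s_{t+1}=h(s_t,a_t,\eta_{t+1}).
$$

The state and observation spaces are standard Borel, the action set $\mathcal A$ is finite, and the functions are measurable with $|g|\le B$. The three noise sequences are i.i.d., mutually independent, and independent of $s_1$.

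Let $T\le\infty$ be the horizon and $\gamma\in(0,1]$ the discount factor, with $\gamma<1$ if $T=\infty$. A policy has value $J(\pi)=\mathbb E^\pi\sum_{t\le T}\gamma^{t-1}g(s_t,a_t)$.

Data are collected with independent uniform actions. The return splits as

$$
R_{t+1}=Z_t+E_t,\qquad Z_t=\sum_{k=t}^T\gamma^{k-t}g(s_k,a_k),\qquad E_t=\sum_{k=t}^T\gamma^{k-t}\epsilon_{k+1},
$$

where we assume that the last series converges almost surely.

Let $u_t$ be the information to be represented. Throughout, it may be either the latent history $(s_{1:t},a_{1:t-1})$ or the observed history $(o_{1:t},a_{1:t-1},r_{2:t})$. Optimality refers to policies with access to $u_t$. In both cases, $Z_t$ is bounded and $E_t$ is independent of $(u_t,a_t,Z_t)$.

### 2.1. Representations Selected by the Return

For a representation $x_t=\phi_t(u_t)$, define the *prediction gap*

$$
\Delta_t=I(u_t;a_t\mid R_{t+1})-I(x_t;a_t\mid R_{t+1})=I(u_t;a_t\mid x_t,R_{t+1}).
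$$

It is zero exactly when $x_t$ predicts the action from the return as well as any representation can.

We call the representation *closed*, or self-predictive, if the law of $x_{t+1}$ given $(u_t,a_t)$ depends only on $(t,x_t,a_t)$. Any set of latent dimensions that contains its own parents is closed, and ASRs are an example. Huang et al. also give their predictor the previous representation. This is covered by using the pair $(x_{t-1},x_t)$, which is closed whenever $x_t$ is.

Suppose that $f_{ij}$ is the return density in situation $i$ under action $j$, for $i,j\in\{1,2\}$. The two situations give the same odds for the actions, at every return, exactly when

$$
f_{11}f_{22}=f_{12}f_{21}\quad\text{almost everywhere}.\tag{1}
$$

This holds trivially if the array $(f_{ij})$ has equal rows or equal columns, that is, if one of the two causes has no effect.

**Definition 1 (Revealing noise).** A noise variable is *revealing* if it has an almost everywhere positive density $p$ with the following property. Whenever $f_{ij}=p*\mu_{ij}$ for compactly supported probability measures $\mu_{ij}$, equation (1) implies equal rows or equal columns.

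Let $\mu_{u,a}$ be the law of $Z_t$ given $u_t=u$ and $a_t=a$. The *return profile* of $u$ is the family $(\mu_{u,a})_{a\in\mathcal A}$ if its members are not all equal. Otherwise it is a single symbol $\star$.

**Proposition 1.** *Suppose that $E_t$ is revealing. Two histories have the same predictor $r\mapsto P(a_t=\cdot\mid u_t=u,R_{t+1}=r)$ if and only if they have the same return profile. Moreover, $\Delta_t=0$ if and only if the return profile is almost surely a function of $x_t$.*

The predictor records only ratios of return densities. With revealing noise, a nonconstant ratio determines both its numerator and its denominator. All proofs are in the appendices.

## 3. Identifiability of Return Distributions from Action Prediction

We now determine when the hypothesis of Proposition 1 holds.

**One-Step Cases.** If $T=1$ and $u_1=s_1$, the measures $\mu_{u,a}$ are point masses. The shape of the noise then plays no role.

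**Proposition 2.** *Let $p$ be any continuous positive probability density. If each $f_{ij}$ is a translate of $p$, then (1) implies equal rows or equal columns.*

**Gaussian-Mixture Cases.** Over longer horizons, future transitions can give $Z_t$ an arbitrary compactly supported law, and the noise matters. Our main result covers the Gaussian mixtures that Huang et al. use to model rewards.

**Proposition 3.** *Let $E=M+\sqrt V N$, where $N$ is standard normal and independent of $(M,V)$, $M$ is bounded, and $V$ takes finitely many positive values. Then $E$ is revealing if and only if $V$ is not almost surely constant.*

The proof first shows that (1) must hold separately at the smallest and the largest variance. It then shows that a nontrivial array can satisfy (1) at only one variance, because that variance can be read from the asymptotics of the Laplace transforms of the $\mu_{ij}$.

**Heavy-Tailed and Generic Cases.** The next result also applies to infinite discounted returns. Let $\mathcal P$ be the complete metric space of probability densities with finite first moment, under the distance $\int(1+|r|)\,|p-p'|\,dr$.

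**Proposition 4.**

*(a) Let $S$ be nondegenerate and symmetric $\alpha$-stable, with $\alpha\in(0,2)\setminus\{1\}$. Let $G$ be independent of $S$, with $\mathbb E e^{c|G|}<\infty$ for some $c>0$. Then $G+S$ is revealing.*

*(b) Fix $\gamma$ and $T\le\infty$. There is a dense $G_\delta$ subset of $\mathcal P$ such that, if the density of $\epsilon_t$ belongs to it, every $E_t$ is revealing.*

**Remarks.**

1. In Proposition 4(b), only the noise is generic. One noise law serves all dynamics and all bounded reward functions, including ones chosen adversarially after the noise is known.
2. Proposition 3 needs bounded signals. It fails if sub-Gaussian $\mu_{ij}$ are allowed (Appendix C).
3. Equal-variance mixtures are not the only exceptions. Let $p$ be the standard Laplace density and $q=p*\mathrm{Unif}[0,1]$. Take small, smooth, nonzero functions $b_1,b_2$ with integral zero and disjoint supports in $(0,1)$. Since $b_i=p*(b_i-b_i'')$, the densities $q$, $q+b_1$, $q+b_2$, $q+b_1+b_2$ are admissible and satisfy (1).

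## 4. Policy Learning with the Selected Representations

Return profiles describe the random policy. For a closed representation, they nevertheless suffice for optimal control.

**Proposition 5.** *Suppose that every $E_t$ is revealing. For each $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon$, the noise law, $B$, $|\mathcal A|$, $\gamma$ and $T$, with the following property. In every environment, every closed representation with $\sup_t\Delta_t\le\delta$ supports an $\varepsilon$-optimal policy $a_t=\pi_t(x_t)$. If all gaps are zero, it supports an optimal policy.*

The representation is not required to predict the reward. The threshold does not depend on the state space, the observation function or the dynamics. Together with Proposition 3, this answers our question for Gaussian mixtures.

**Proposition 6.** *Let $2\le T<\infty$, and let $\epsilon_t$ be a finite Gaussian mixture with positive weights and variances. The following are equivalent.*

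1. *In every environment with this noise and bounded $g$, every closed representation with zero gaps supports an optimal policy.*
2. *Two mixture components have different variances.*

*If the variances are equal, there is a finite, fully observed environment in which $I(u_t;a_t\mid R_{t+1})=0$ for all $t$, although every policy that ignores the state is suboptimal.*

**Adding Noise to the Return.** The learner may add independent noise to $R_{t+1}$ before training the predictor. This noise becomes part of $E_t$, and the proofs are unchanged. If the reward noise is Gaussian, it is enough to add a second Gaussian with any probability in $(0,1)$. If the reward noise merely has an exponential moment, a symmetric $3/2$-stable perturbation of any positive scale is enough. Both repairs work for $T=\infty$.

## 5. An Example

Let $w=\pm1$ be a uniform initial state and $a\in\{0,1\}$ the first action. Suppose that the return is

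$$
R=w+a\xi+N,\qquad P(\xi=\pm1\mid w)=\frac{e^{\pm w}}{2\cosh 1},
$$

where $\xi$ is generated by the next transition and $N$ is standard normal. Action 1 changes the expected return by $\tanh w$, so the optimal action depends on $w$. Yet

$$
\frac{f_{w,1}(r)}{f_{w,0}(r)}=\frac{e^{-1/2}\cosh r}{\cosh 1}
$$

does not depend on $w$. Both mutual information terms in the random-policy objective of Huang et al. (2022, Appendix B) vanish for every choice of dimensions. The example concerns that objective only; their full loss also has reconstruction and graph terms.

Now replace $N$ by $2N$ on one episode in a million. By Proposition 3, the dependence reappears, and no other choice of bounded rewards or transitions can hide it again.

## 6. Related Work

Dependence induced by selection goes back to Berkson (1946). It is known to be automatic, under suitable relevance conditions, for jointly Gaussian variables and for a binary common effect (weak transitivity; Pearl, 1988). Meek (1995) proves faithfulness for almost all discrete and linear-Gaussian parameters, but faithfulness does not give uniform guarantees (Robins et al., 2003). In additive noise models, causal minimality holds when each function depends on all its arguments (Peters et al., 2014). That statement concerns a cause and its effect, whereas ours concern two causes given their effect. Gaussian noise is also the exception in linear causal discovery (Shimizu et al., 2006), for a different reason.

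Rakelly et al. (2021) ask which mutual information objectives suffice for control. They show that an inverse objective can fail even when the reward is also predicted. Lamb et al. (2022) obtain guarantees for multi-step inverse models with deterministic controllable dynamics. Hutter and Hansen (2022) study when inverse models determine the dynamics of a finite MDP. These inverse models condition on future states instead of a noisy return.

Harutyunyan et al. (2019) express advantages through the return-conditioned predictor *together with* the return distribution. Liu et al. (2021) define abstractions by equality of return distributions. We show when the predictor alone determines those distributions. This is compatible with the known failures of using it directly as a policy (Brandfonbrener et al., 2022; Yang et al., 2022).

Closedness is the self-prediction condition for information states (Subramanian et al., 2022). Our passage from random to optimal policies uses the performance difference identity of Kakade and Langford (2002). Lemma 1 below is in the spirit of classical regular-growth estimates for entire functions.

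## 7. Conclusions and Future Work

The faithfulness assumption behind selection on the return can be replaced by a condition on the reward noise alone. Among finite Gaussian mixtures, the exact condition is unequal variances. It identifies the return profile and makes closed representations sufficient for control.

Our results are at the population level. The threshold in Proposition 5 comes from compactness and is not explicit. We also leave open Cauchy noise, and infinite discounted sums of unequal-variance mixtures when no noise is added by the learner.

## References

- Berkson, J. (1946). Limitations of the application of fourfold table analysis to hospital data. *Biometrics Bulletin*.
- Brandfonbrener, D., et al. (2022). When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*.
- Garnett, J. (1981). *Bounded Analytic Functions*.
- Harutyunyan, A., et al. (2019). Hindsight credit assignment. *NeurIPS*.
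- Huang, B., et al. (2022). Action-sufficient state representation learning for control with structural constraints. *ICML*. arXiv:2110.05721.
- Hutter, M., and Hansen, S. (2022). Uniqueness and complexity of inverse MDP models. arXiv preprint.
- Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Lamb, A., et al. (2022). Guaranteed discovery of control-endogenous latent states with multi-step inverse models. arXiv:2207.08229.
- Liu, G., et al. (2021). Return-based contrastive representation learning for reinforcement learning. *ICLR*.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*.
- Peters, J., et al. (2014). Causal discovery with continuous additive noise models. *JMLR*.
- Rakelly, K., et al. (2021). Which mutual-information representation learning objectives are sufficient for control? arXiv:2106.07278.
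- Robins, J., et al. (2003). Uniform consistency in causal inference. *Biometrika*.
- Shimizu, S., et al. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR*.
- Subramanian, J., et al. (2022). Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*.
- Yang, M., et al. (2022). Dichotomy of control: Separating what you can control from what you cannot. arXiv:2210.13435.
- Zolotarev, V. (1986). *One-Dimensional Stable Distributions*.

# Appendices

## A. Proof of Proposition 1

Let $p$ be the density of $E_t$, and let $K$ bound all $|Z_t|$. Let $\mathcal M$ be the weakly compact space of families $\mu=(\mu_a)_{a\in\mathcal A}$ of probability measures on $[-K,K]$. Write $f_a=p*\mu_a$, and let $\bar f$ be their average. The predictor is $q_\mu(a\mid r)=f_a(r)/(|\mathcal A|\bar f(r))$. Define

$$
D(\mu,\mu')=\int\min(\bar f,\bar f')\,\|q_\mu-q_{\mu'}\|_1\,dr .
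$$

**Step 1: Equal predictors.** The density $f_a$ determines $\mu_a$, because the Fourier transform of $p$ is nonzero near zero and that of $\mu_a$ is entire. By positivity, $D=0$ exactly when the predictors agree almost everywhere.

Suppose that they agree and that $\mu_a\ne\mu_b$ for some $a,b$. Then $f_af'_b=f_bf'_a$, and Definition 1 gives $f_a=f'_a$. All ratios $f_c/f_a$ and $f'_c/f'_a$ agree, so $\mu=\mu'$. The same argument applies if $\mu'$ is nonconstant. Otherwise both profiles are $\star$. Conversely, equal profiles clearly give equal predictors.

**Step 2: The gap.** Draw $u,u'$ independently from the law of $u_t$ given $x_t$. Let $\bar q$ be the predictor based on $x_t$. Then $\Delta_t$ is the expected Kullback–Leibler divergence of $q_{\mu_u}$ from $\bar q$. The triangle, Pinsker and Jensen inequalities give

$$
\mathbb E D(\mu_u,\mu_{u'})\le 2\,\mathbb E\int\bar f_u\,\|q_{\mu_u}-\bar q\|_1\,dr\le 2\sqrt{2\Delta_t}.\tag{2}
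$$

If $\Delta_t=0$, the two conditionally independent profiles agree almost surely, so the profile is a function of $x_t$. Conversely, if the profile is a function of $x_t$, so is the predictor, and $\Delta_t=0$. ∎

## B. Proof of Proposition 2

We must show that $p(r-a)p(r-b)\equiv p(r-c)p(r-d)$ implies $\{a,b\}=\{c,d\}$ as multisets. Suppose otherwise. Relabel so that $a\le b$, $c\le d$, and $(a,b)$ precedes $(c,d)$ lexicographically.

Put $\ell=\log p$, and let $k$ be the distribution function of $\delta_a+\delta_b-\delta_c-\delta_d$. It is nonzero and compactly supported. The hypothesis says that $(\ell*k)'=0$. We construct a nonzero, compactly supported $\kappa\ge0$ for which $\ell*\kappa$ is monotone.

If $b\le d$, then $k\ge0$, and we take $\kappa=k$. Otherwise $a<c\le d<b$ and $k=\mathbf 1_{[a,c)}-\mathbf 1_{[d,b)}$. By the intermediate value theorem, $\int e^{-\theta z}k(z)\,dz=0$ for some real $\theta$. Set

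$$
\kappa(r)=e^{\theta r}\int_{-\infty}^r e^{-\theta z}k(z)\,dz .
$$

This function is nonnegative and compactly supported, and $\kappa'-\theta\kappa=k$. Thus $v=\ell*\kappa$ solves $v'-\theta v=\text{constant}$, and it is monotone.

In either case, normalize $\kappa$ to have integral one. Jensen's inequality gives $e^{\ell*\kappa}\le p*\kappa$. The right side is integrable on $\mathbb R$, whereas a positive monotone function is not. ∎

## C. Proof of Proposition 3

Write $\mathcal N_v$ for the centered Gaussian density of variance $v$, and $\hat\nu(y)=\int e^{yz}\nu(dz)$. Let $\mathcal L$ be the set of these transforms for compactly supported finite real signed measures. It is closed under linear combinations, products, differentiation and rescaling of the argument.

**Lemma 1.** *For finitely many nonzero functions in $\mathcal L$, there are a common sequence $y_n\to\infty$ and a constant $C$ such that each of them satisfies, for some real $a_F$ and all real $h$,*

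$$
|F(y_n)|\ge e^{-Cy_n},\qquad
\left|\frac{F(y_n+h)}{F(y_n)}\right|\le Ce^{C|h|},\qquad
\frac{F(y_n+h)}{F(y_n)}\to e^{a_Fh}.
$$

*Proof.* After multiplying by a constant and a real exponential, we may assume that $|F|\le1$ on $\operatorname{Re}z>0$. We use the Blaschke and Herglotz representations in a half-plane (Garnett, 1981, Chapters I–II). The zeros $\zeta$ there, with multiplicity, satisfy

$$
\sum_\zeta\frac{\operatorname{Re}\zeta}{1+|\zeta|^2}<\infty.\tag{3}
$$

For real $y>0$,

$$
|F(y)|=e^{-U(y)}\prod_\zeta|b_\zeta(y)|,\qquad
b_\zeta(y)=\frac{y-\zeta}{y+\bar\zeta},\qquad
U(y)=\lambda y+\int\frac{y\,\sigma(dt)}{y^2+t^2},
$$

where $\lambda\ge0$, $\sigma\ge0$ and $\int(1+t^2)^{-1}\sigma(dt)<\infty$. Dominated convergence gives $U'(y)\to\lambda$.

Summing over the zeros of all the given functions, put

$$
S(y)=\sum_\zeta\frac{\operatorname{Re}\zeta}{|y-\zeta|\,|y+\bar\zeta|}.
$$

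We first find $y_n\to\infty$ with $S(y_n)\to0$. For $Y=2^k$, call a zero *near* if it is within $Y/2$ of $[Y,2Y]$, and let $m_k$ count these zeros. Each contributes at least a constant times $1/Y$ to (3), and each is near for at most three values of $k$. Hence $\sum_k m_k2^{-k}<\infty$. Since $\sum_k1/k$ diverges, $\liminf_k km_k2^{-k}=0$.

For $y\in[Y,2Y]$, the other zeros contribute at most $29\sum_\zeta\operatorname{Re}\zeta/(Y^2+|\zeta|^2)$ to $S(y)$, which tends to zero. A near zero contributes at most $1/|y-\zeta|$. Remove from $[Y,2Y]$ the points within distance one of a near zero, a set of length at most $2m_k=o(Y)$. On the remainder, the total contribution of near zeros has average $O(km_k2^{-k})$. This gives the sequence.

Direct calculation gives

$$
\frac{b_\zeta(y+h)}{b_\zeta(y)}-1=\frac{2h\operatorname{Re}\zeta}{(y-\zeta)(y+h+\bar\zeta)},\qquad
|y+\bar\zeta|^2-|y-\zeta|^2=4y\operatorname{Re}\zeta .
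$$

Consequently, for $h\ge-y/2$,

$$
\sum_\zeta\left|\frac{b_\zeta(y+h)}{b_\zeta(y)}-1\right|\le4|h|S(y),\qquad
\sum_\zeta\left(\frac1{|b_\zeta(y)|}-1\right)\le4yS(y).
$$

The second estimate gives the lower bound in the lemma. The first gives the upper bound for $h\ge-y_n/2$, and locally uniform convergence of the modulus of the ratio to $e^{-\lambda h}$. The ratio is real, continuous and equal to one at $h=0$, so it has the same limit. For $h<-y_n/2$, the upper bound follows from the lower bound and $|F(y)|\le Ce^{C|y|}$, after enlarging $C$. ∎

The proof of the proposition has four steps. In Steps 1–3, suppose that $V$ is nonconstant and that (1) holds with neither equal rows nor equal columns.

**Step 1: Separating the variances.** Write the noise density as $\sum_{k=1}^m\rho_k*\mathcal N_{1/\tau_k}$. Here $m\ge2$, $\tau_1>\dots>\tau_m>0$, and the $\rho_k$ are nonzero, positive and compactly supported. Define

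$$
F^k_{ij}(y)=\int e^{yz-\tau_kz^2/2}\,(\rho_k*\mu_{ij})(dz).
$$

Then

$$
f_{ij}(r)=\sum_k\sqrt{\tau_k/2\pi}\;e^{-\tau_kr^2/2}F^k_{ij}(\tau_kr).
$$

By continuity, (1) holds everywhere. It takes the form $\sum_\kappa e^{-\kappa r^2/2}H_\kappa(r)=0$, where $\kappa$ ranges over the distinct sums $\tau_k+\tau_l$ and $H_\kappa\in\mathcal L$.

Every $H_\kappa$ vanishes. Otherwise, take the least $\kappa$ with $H_\kappa\ne0$. Along a sequence from Lemma 1, its term dominates the sum of all the others, which is impossible.

The sums $2\tau_1$ and $2\tau_m$ each arise in only one way. Therefore

$$
F^k_{11}F^k_{22}=F^k_{12}F^k_{21}\qquad\text{for }k\in\{1,m\}.\tag{4}
$$

**Step 2: The limit at one variance.** For a $2\times2$ array of functions, define

$$
\Phi_F(y,z)=F_{11}(y)F_{22}(z)+F_{22}(y)F_{11}(z)-F_{12}(y)F_{21}(z)-F_{21}(y)F_{12}(z).
$$

Fix $k\in\{1,m\}$ and suppress it. Set $P=F_{21}/F_{11}$ and $Q=F_{12}/F_{11}$. By (4),

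$$
\Phi_F(y,z)=F_{11}(y)F_{11}(z)\,[P(y)-P(z)]\,[Q(y)-Q(z)].\tag{5}
$$

If $P$ were a constant $c$, then $\rho*\mu_{2j}=c\,\rho*\mu_{1j}$ for both $j$. Comparing masses gives $c=1$, and dividing transforms by $\hat\rho$ gives equal rows. So $P$ is nonconstant. Likewise, $Q$ is nonconstant. Hence $F_{11}^2P'$ and $F_{11}^2Q'$ are nonzero members of $\mathcal L$.

Apply Lemma 1 to $F_{11}$, $F_{11}^2P'$ and $F_{11}^2Q'$, simultaneously for both values of $k$. Since $F_{11}$ is the transform of a positive measure, we also have $F_{11}(y+h)/F_{11}(y)\ge e^{-C|h|}$. Thus, for some real $\alpha,\beta$,

$$
\frac{P'(y_n+h)}{P'(y_n)}\to e^{\alpha h},\qquad
\frac{Q'(y_n+h)}{Q'(y_n)}\to e^{\beta h},
$$

and both ratios are bounded in absolute value by $Ce^{C|h|}$ for a larger $C$.

Put $c_n=F_{11}(y_n)^2P'(y_n)Q'(y_n)\ne0$. Writing the differences in (5) as integrals gives, for some real $b$,

$$
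c_n^{-1}\Phi_F(y_n+h,y_n+h')\to e^{b(h+h')}\psi(h-h'),\tag{6}
$$

where

$$
\psi(d)=\int_{-d/2}^{d/2}e^{\alpha t}\,dt\int_{-d/2}^{d/2}e^{\beta t}\,dt .
$$

The left side of (6) is dominated by $Ce^{C(|h|+|h'|)}$. Note that $\psi(0)=0$ and $\psi(d)>0$ for $d\ne0$.

**Step 3: The signal determines the variance.** Let $N,N'$ be independent standard normals. Since $\mathbb E F_{ij}(y+\sqrt\tau N)=\hat\rho(y)\hat\mu_{ij}(y)$,

$$
\hat\rho(y)\hat\rho(z)\,\Phi_{\hat\mu}(y,z)=\mathbb E\,\Phi_F(y+\sqrt\tau N,\;z+\sqrt\tau N').
$$

Take $y=y_n+d/2$ and $z=y_n-d/2$. By (6), dominated convergence and the independence of $N+N'$ and $N-N'$, the right side divided by $c_n$ tends to

$$
e^{b^2\tau}(\psi*\mathcal N_{2\tau})(d)>0 .
$$

Also $\hat\rho(y_n+h)/\hat\rho(y_n)\to e^{h\max\operatorname{supp}\rho}$, so $\hat\rho(y)\hat\rho(z)/\hat\rho(y_n)^2\to1$. It follows that

$$
\lim_n\frac{\Phi_{\hat\mu}(y_n+d/2,\;y_n-d/2)}{\Phi_{\hat\mu}(y_n,y_n)}
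=\frac{(\psi*\mathcal N_{2\tau})(d)}{(\psi*\mathcal N_{2\tau})(0)}.
$$

The left side does not involve $k$. Restoring the index, we obtain $\psi_1*\mathcal N_{2\tau_1}=c\,\psi_m*\mathcal N_{2\tau_m}$ for some $c>0$.

Both $\psi_k$ are exponential polynomials. Gaussian convolution is injective on such functions, because it maps $t^je^{\lambda t}$ to a nonzero multiple of itself plus terms of lower degree. Therefore

$$
\psi_1*\mathcal N_{2(\tau_1-\tau_m)}=c\,\psi_m .
$$

At zero, the left side is positive and the right side vanishes. This contradiction shows that $E$ is revealing.

**Step 4: Constant variance.** Let $p=\rho*\mathcal N_v$. For a probability measure $\nu$, let $\nu^\pm$ be the probability measure proportional to $e^{\pm r}\nu(dr)$. This exponential tilt distributes over convolution, and $\mathcal N_v^\pm=\delta_{\pm v}*\mathcal N_v$. Set

$$
\sigma=\rho*\rho^+*\rho^-,\qquad q=\sigma*\check\sigma*\mathcal N_v,
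$$

where $\check\sigma$ is the reflection of $\sigma$. The density $q$ is symmetric. Each of $q,q^+,q^-$ is the convolution of $p$ with a compactly supported probability measure. For $w=\pm1$, define

$$
f_{w,0}(r)=q(r-w),\qquad
f_{w,1}(r)=\sum_\pm\frac{e^{\pm w}}{2\cosh1}\,q^\pm(r-w)
=\frac{q(r-w)\cosh r}{\cosh1\int e^zq(z)\,dz}.\tag{7}
$$

These densities satisfy (1), with neither equal rows nor equal columns. Hence $p$ is not revealing. ∎

For any finite Gaussian mixture $p$, the same construction works with $\sigma=p*p^+*p^-$ and $q=\sigma*\check\sigma$. The signals are then finite Gaussian mixtures themselves, which proves Remark 2.

## D. Proof of Proposition 4

**Step 1: Stable noise.** Rescale so that $S$ has characteristic function $e^{-|\omega|^\alpha}$ and density $p$. Absorb the law of $G$ into the $\mu_{ij}$, which then have an exponential moment.

The classical tail expansion (Zolotarev, 1986, §2.5) and its derivatives give, as $r\to+\infty$,

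$$
(-1)^np^{(n)}(r)=c_1(\alpha+1)_n\,r^{-\alpha-1-n}+c_2(2\alpha+1)_n\,r^{-2\alpha-1-n}+O(r^{-3\alpha-1-n}).
$$

Here $(\cdot)_n$ is the rising factorial, and

$$
c_k=\frac{(-1)^{k+1}}{\pi k!}\,\Gamma(k\alpha+1)\sin(k\pi\alpha/2).
$$

For each $n$, the expansion follows by slightly rotating the contour in the Fourier integral for $p^{(n)}$ and applying Watson's lemma. Our restriction on $\alpha$ ensures that $c_1c_2\ne0$.

A nonzero signed measure $\nu$ with an exponential moment has a first nonzero moment, say of order $i$. Expand $p(r-z)$ through order $i+1$ on $|z|\le r/2$. The complement contributes an exponentially small error. For some $C_\nu\ne0$ and some $b_\nu$, we obtain

$$
(p*\nu)(r)=C_\nu r^{-\alpha-1-i}\left[1+\frac{b_\nu}{r}+\frac{c_2}{c_1}\,\theta_i\,r^{-\alpha}+o(r^{-\alpha})\right],\qquad
\theta_i=\frac{(2\alpha+1)_i}{(\alpha+1)_i}.\tag{8}
$$

Equation (1) is equivalent to

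$$
f_{11}\,(f_{22}-f_{21}-f_{12}+f_{11})=(f_{21}-f_{11})(f_{12}-f_{11}).
$$

If either factor on the right vanishes identically, (1) gives equal rows or equal columns. Otherwise their signed measures have orders $i,j\ge1$. By (8), the measures on the left have orders $0$ and $i+j$. Since $\alpha\ne1$, comparing the terms in $r^{-\alpha}$ gives

$$
\theta_0+\theta_{i+j}=\theta_i+\theta_j .
$$

The differences $\theta_{n+1}-\theta_n$ are positive, and consecutive differences have ratio $(2\alpha+1+n)/(\alpha+2+n)$. The sequence is therefore strictly convex for $\alpha>1$ and strictly concave for $\alpha<1$. Both contradict the last equation, which proves (a).

**Step 2: Generic noise.** We use the following fact for probability densities and measures:

$$
p_n\to p\text{ in }L^1\text{ and }\mu_n\to\mu\text{ weakly}
\quad\Longrightarrow\quad p_n*\mu_n\to p*\mu\text{ in }L^1.\tag{9}
$$

To prove it, approximate $p$ by a continuous compactly supported density and apply Scheffé's lemma.

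Convergence in $\mathcal P$ implies convergence in Wasserstein-1 distance, and hence weak convergence of discounted sums. Splitting off the first summand and using (9), we see that the density of $E_t$ depends continuously in $L^1$ on the reward-noise density $p\in\mathcal P$.

Fix $t$ and positive integers $K,n$. Metrize weak convergence of arrays $(\mu_{ij})$ on $[-K,K]$. Let $\mathcal C$ be the compact set of arrays at distance at least $1/n$ from those with equal rows or equal columns. The quantity

$$
\int\left|\sqrt{f_{11}f_{22}}-\sqrt{f_{12}f_{21}}\right|dr,
$$

formed with the density of $E_t$, is jointly continuous in $p$ and the array. So the set of $p$ for which it is positive throughout $\mathcal C$ is open. The set of $p$ whose zeros in $[-K,K]$ have Lebesgue measure less than $1/n$ is also open.

Both sets contain every convolution of a compactly supported density with a symmetric $3/2$-stable density. Indeed, $E_t$ is then a bounded variable plus an independent stable one, so (a) applies. These convolutions are dense in $\mathcal P$. Intersecting over $t,K,n$ and applying Baire's theorem proves (b). ∎

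## E. Proof of Proposition 5

**Step 1: Small gaps preserve advantages.** The advantage $A_t(u,a)$ of the random policy is the mean of $\mu_{u,a}$ minus the average of these means over actions. It defines a continuous function $A$ on $\mathcal M$ that depends only on the return profile.

The integrand of $D$ is a Lipschitz function of the vectors $(f_a(r))_a$ and $(f'_a(r))_a$, so $D$ is continuous by (9). By Appendix A, $D$ vanishes only on pairs with equal advantages. Compactness gives, for each $\eta>0$, a constant $C_{t,\eta}$ such that

$$
\max_a|A(\mu,a)-A(\mu',a)|\le\eta+C_{t,\eta}D(\mu,\mu')\quad\text{on }\mathcal M^2 .
$$

This constant depends only on $\eta$, $K$, $|\mathcal A|$ and the law of $E_t$.

Put $\bar A_t(x,a)=\mathbb E[A_t(u_t,a)\mid x_t=x]$. Jensen's inequality and (2) yield

$$
d_t:=\mathbb E\max_a|A_t(u_t,a)-\bar A_t(x_t,a)|\le\eta+2C_{t,\eta}\sqrt{2\Delta_t}.\tag{10}
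$$

**Step 2: From advantages to optimal control.** Telescoping the value functions of the random policy $\pi_0$ gives, for every policy $\pi$,

$$
J(\pi)-J(\pi_0)=\sum_t\gamma^{t-1}\,\mathbb E^\pi A_t(u_t,a_t).
$$

Let $\bar J(\pi)$ be the same sum with $\bar A_t(x_t,a_t)$ in place of $A_t(u_t,a_t)$. Because the representation is closed, the Bellman operators for $\bar J$ map functions of $x_{t+1}$ to functions of $x_t$. Hence a policy $a_t=\pi_t(x_t)$ maximizes $\bar J$ among all policies.

Under any policy, the law of $u_t$ has density at most $|\mathcal A|^{t-1}$ with respect to its law under $\pi_0$. Also $|A_t|,|\bar A_t|\le2K$. The maximizer of $\bar J$ therefore loses at most

$$
2\sum_t\gamma^{t-1}\min\{|\mathcal A|^{t-1}d_t,\;4K\}
$$

in $J$. Choose a finite cutoff beyond which the terms contribute at most $\varepsilon/2$. Then choose $\eta$, and finally $\delta$, so that (10) bounds the remaining terms by $\varepsilon/2$. If all gaps vanish, then all $d_t$ vanish and the loss is zero. ∎

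## F. Proof of Proposition 6

Conditional on the component labels, $E_t$ is Gaussian with variance $\sum_{k=t}^T\gamma^{2(k-t)}V_{k+1}$, where the $V_k$ are the i.i.d. component variances. If these are nonconstant, so is the sum. Propositions 3 and 5 then give statement 1.

If the variances are equal, $E_1$ has density $p=\rho*\mathcal N_v$ with $\rho$ finitely supported. The densities in (7) are then $p*\mu_{w,a}$ for finitely supported measures $\mu_{w,a}$.

Construct a fully observed environment with two actions as follows. It starts at a uniform $w=\pm1$, where $g=0$. Action $a$ leads to a new state labeled $z\sim\mu_{w,a}$, where $g=z/\gamma$. Every action then leads to an absorbing state with $g=0$.

Given $(w,a)$, the first return has density $f_{w,a}$. By (7), the odds of $a_1$ given the return do not depend on $w$. Later actions have no effect. Thus $I(u_t;a_t\mid R_{t+1})=0$ for every $t$, and the constant representation is closed with zero gaps.

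Let $c>0$ be the mean of $q^+$. By (7) and the symmetry of $q$, action 1 changes the value at $w$ by $c\tanh w$ relative to action 0. Every policy that ignores $w$ therefore falls short of the optimum by $\tfrac12c\tanh1>0$. ∎
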